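# Few-Copy Multi-Agent Architecture Search: A Doubly Logarithmic Memory–Regret Trade-off for Convex Losses and Subgradient Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight sharing lets neural architecture search (NAS) store one set of weights for many candidates. We ask how many copies of the weights are needed to compete with the best architecture *under its own best weights*. We assume an oblivious adversary, bounded losses that are convex and Lipschitz in the weights, and one loss and subgradient evaluation in each of $T$ rounds.

When the loss is a sum over $N$ edges with $K$ operations each, we give independent agents that each store $\mathcal O(\log\log T)$ weight vectors, plus scalar counters. Their expected regret is $\widetilde{\mathcal O}(N\sqrt{KT})$, which is optimal up to logarithms even with unlimited memory. Without additive structure, a central learner with $\mathcal O(\log\log T)$ supernets attains $\widetilde{\mathcal O}(\sqrt{K^NT})$.

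Conversely, consider any method that maintains $M<K$ copies by projected subgradient steps and convex averaging. In dimension $T+(M+1)^2$, its worst-case expected regret is $\Omega(M^{-4}T^{1/2+(3/8)4^{-M}})$, however it shares the copies among architectures. For these methods, with $K>M$ and unrestricted dimension, the optimal exponent of $T$ is therefore $1/2+2^{-\Theta(M)}$.

## 1 Introduction

An architecture can only be judged once it has been trained, and a search space has too many candidates to keep a trained model for each. One-shot methods such as ENAS [2] and DARTS [3] therefore train a single supernet whose weights serve all candidates. The resulting rankings can differ substantially from those of separately trained networks [4]. Few-shot NAS [5] responds by keeping several supernets, which raises the question of how many are enough.

Lopes et al. [1] introduced a setting in which this question can be made precise. Their method, MANAS, assigns a bandit agent to every edge and evaluates one operation per edge in each round, so that active memory scales with $N$ instead of $NK$. Its analysis treats the evolving weights as part of an adversarial environment. The comparator is then evaluated with whatever weights the search produced, and a good architecture that was left untrained causes no regret. The last appendix of [1] identifies this danger without resolving it.

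We put the weights into the comparator and count the weight vectors that the search must store. The difficulty is that an operation may have a large advantage for a short time, or a small advantage for a long time. Detecting the first requires cycling quickly through the operations. Detecting the second requires training one operation for a long time. We show that these demands conflict, but that doubly logarithmically many copies can meet all of them.

For bounded convex Lipschitz losses chosen by an oblivious adversary, our contributions are the following.

1. **An algorithm.** For losses that add over edges, agents with $4m$ weight copies each have expected regret
$$\mathcal O\Big(N\sqrt{KT}\,\log^{3/2}T\,\big(m+T^{\frac12(6/7)^m}\big)\Big)$$
in every dimension (Theorem 1). They need no communication or shared randomness. Taking $m=\mathcal O(\log\log T)$ gives the optimal rate up to logarithms, with a number of copies that does not depend on $K$.

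2. **A lower bound that allows weight sharing.** The learner may use any copy with any architecture, take projected subgradient steps of any size, and clone, shrink or average copies. With $M<K$ copies and dimension at least $T+(M+1)^2$, its worst-case expected regret is at least
$$\frac{T^{1/2+\epsilon_M}}{320(M+1)^4},\qquad \epsilon_M=\frac{3}{2(4^{M+1}-1)}$$
(Theorem 2). In particular, one supernet trained in this way has worst-case regret $\Omega(T^{3/5})$.

3. **The number of copies.** For this class of learners, with $N$ fixed, $\ln\ln T\le K\le\operatorname{polylog}T$ and dimension at least $T+K^2$, $\Theta(\log\log T)$ copies per agent are necessary and sufficient for expected regret $\widetilde{\mathcal O}(N\sqrt{KT})$.

## 2 Related work

Without weights, our problem is the adversarial bandit [6] for $N=1$ and the multi-task bandit for general $N$. After normalising the total loss to $[0,1]$, Cohen, Hazan and Koren [7] show that regret $\widetilde\Omega(N\sqrt{KT})$ is unavoidable for large $T$.

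Selecting among learners that improve only when played is the subject of Corral [8] and its successors [9], and of rested-bandit model selection [10]. These methods retain the state of every base learner. Here that means one weight vector per candidate.

The closest work on memory concerns fixed experts and arms. Following [11, 12], Peng and Rubinstein [13] obtain regret $\widetilde{\mathcal O}(\sqrt{KT})$ with polylogarithmic memory and full feedback. With polylogarithmic memory, Braverman et al. [14] obtain this rate using a free second query per round, and a $T^{2/3}$ rate with bandit feedback. See also [15] and [16, Appendix D]. In these problems a discarded arm is as good as before when it is sampled again. A discarded operation must be retrained before its quality is visible, and our lower bound holds even when scalar memory is free.

Several ingredients of our algorithm are known:

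- Betting against a default policy is in the spirit of [17].
- Adding a bias to pay for an under-sampled base learner follows [8, 9].
- We use online gradient descent [18], dyadic windows [19] and multiplicative weights [20].
- Repeatedly improving a low-memory learner appears in [12, 13]. Braverman et al. [14] describe the dependence between levels that obstructs this under bandit feedback, and remove it with their second query. We instead reserve for each level a small random set of rounds, and pay for those rounds.

The lower bound uses a maximum of affine functions with orthogonal noise, in the tradition of [21].

## 3 Preliminary: Architecture Search with Stored Weights

An architecture chooses one of $K$ operations on each of $N$ edges. The weights on an edge lie in the Euclidean unit ball $\mathcal W\subset\mathbb R^d$, with projection $\Pi$. A *configuration* of an edge is a pair $z=(k,w)$ of an operation and a weight vector. We use one loss for both training and evaluation.

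**Weight copies.** An *$M$-copy learner* for an edge stores $M$ vectors, initially zero. Let $\mathcal C_t$ be the convex hull of these vectors and the origin at the start of round $t$. In round $t$ the learner:

1. plays any operation with any $w_t\in\mathcal C_t$, and receives a loss and a subgradient $g_t$;
2. forms $w_t^+=\Pi(w_t-\eta_tg_t)$ for any $\eta_t\ge0$;
3. selects its next $M$ vectors from the convex hull of $\mathcal C_t\cup\{w_t^+\}$.

All choices may be randomised and may depend on the whole observed history. Copies are not tied to operations. The definition thus includes weight sharing, weight inheritance, averaging, weight decay and resetting to zero.

## 4 Online Multi-agent Learning with Few Copies

### 4.1 The search as a multi-agent problem

Before play, the adversary fixes functions $f_t^i(k,\cdot)$ that are convex and 1-Lipschitz on $\mathcal W$, together with subgradients of norm at most one. The network loss is
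$$\mathcal L_t(z^1,\dots,z^N)=\sum_{i=1}^Nf_t^i(z^i),\qquad\text{assumed to lie in }[0,1]\text{ for all configurations.}\tag{1}$$
Agent $i$ plays $z_t^i$. It observes the value of $\mathcal L_t$ and the subgradient for its own weights. It does not observe $f_t^i(z_t^i)$ or the other agents' choices. The horizon $T\ge2$ is known.

**Regret against the trained architecture.** We study
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\mathcal L_t(z_t^1,\dots,z_t^N)-\min_{z^1,\dots,z^N}\sum_{t=1}^T\mathcal L_t(z^1,\dots,z^N).\tag{2}$$
The minimum ranges over operations and weights.

**Non-additive losses.** Equation (1) extends the linear model of [1] by including the weights. Arbitrary dependence on the architecture is the case of a single agent whose operations are the $K^N$ architectures. A copy is then an entire supernet.

### 4.2 General framework

Each agent runs a stack of $m$ layers. At the start of a round, layer $l$ publishes a distribution $\pi_t^l$ over configurations. Its task is to improve on its *default* $\pi_t^{l-1}$. The policy $\pi^0$ always plays operation 1 with zero weights.

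> **Algorithm 1** (one agent; steps marked ∗ are specified in Section 5)
>
> In each round $t$:
>
> 1. Offer the round to layers $1,\dots,m$ in order. If it reaches layer $l$, that layer *claims* it with probability $\beta_l$, using a fresh coin.
> 2. ∗ A layer that claims the round chooses the configuration and receives the feedback. The round does not reach the higher layers.
> 3. If no layer claims it, play a draw from $\pi_t^m$ and discard the feedback.
> 4. ∗ Every layer that the round reached advances its own time by one.

Drawing from a published policy does not alter the layer that published it. Lower layers are therefore unaffected by higher ones.

## 5 Adversarial Implementation

Round $T$ up to a power of two and put $L=1+\log_2T$. A layer has a claim probability $\beta\in(0,1]$ and an accuracy $\delta\in(0,1/7]$. Define
$$\nu=\frac\beta8,\qquad \rho=2\delta^{3/2}\sqrt{\frac{T}{KL\beta}},\qquad \Theta=\frac{9L\rho}{\delta^2},\qquad \Lambda=\frac{160L^{3/2}}{\delta^{5/2}}\sqrt{\frac{KT}{\beta}}.\tag{3}$$
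If $\Lambda>T$, the layer is *inert*: it always publishes and plays its default. Otherwise it uses four copies as follows.

### 5.1 Trials

**Comparisons.** To compare a configuration $z$ with the default, draw a fair sign $\sigma$. Play a draw from the default if $\sigma=1$, and play $z$ otherwise. After observing the network loss $\mathcal L$, draw a sign $\sigma'$ with mean $2\mathcal L-1$. The outcome is $\xi=\sigma\sigma'$.

**Training and betting.** A *trial* of operation $k$ with *price* $p$ occupies one copy. Its state consists of weights $w$, a stake $Z$ and a harvest $H$, initially $(0,7,0)$. Put $\bar Z=\nu p/L$ and $q=Z/\bar Z$.

In a claimed round, the layer picks one of its four copies uniformly. If this copy holds a trial, then with probability $q$ the layer takes one of the following two steps, chosen by a fair coin. In all other cases it plays the default and discards the feedback.

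- *Gradient step.* Play $(k,w)$, observe the subgradient $g$, and set $w\leftarrow\Pi(w-g/Z)$.
- *Comparison step.* Compare $(k,w)$ with the default. With $\widetilde Z=Z+\xi+16/Z$, set
$$Z\leftarrow\min\{\widetilde Z,\bar Z\},\qquad H\leftarrow H+(\widetilde Z-\bar Z)_+/\nu.$$

Each kind of step thus has probability $\nu q$ per round. Lemma 2 shows that the harvest is real gain over the default, up to a small running cost. It also shows that, in expectation, the harvest falls short of the best weights' gain by at most $p$.

### 5.2 Layers

We cannot follow all $K$ operations. Instead, we cut each operation's gain into bounded pieces that can be sampled, and that can be reproduced when the operation is exploited.

**Tracks.** Mark each dyadic subinterval of $\{1,\dots,T\}$ independently with probability $\delta/L$. The maximal marked intervals $I_1<I_2<\cdots$ are the *test windows*. They are disjoint, so one copy can visit them all.

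A *track* of operation $k$ uses two copies.

- The *clock* runs a fresh trial of $k$, with price $\rho$, on every test window. It *ticks* at the end of the window if the harvest is at least $\rho$.
- The *worker* starts a fresh trial of $k$, with price $\delta\rho$, after each tick. This trial lasts until the next tick or the horizon.

The period of one worker trial is a *stint*. If its final harvest is $H$, its *score* is
$$\delta\rho+\min\{H,2\Theta\}\ \le\ 3\Theta.$$

**Credit assignment.** Two of the four copies form the *scout*, which maintains counters $C_1,\dots,C_K$, initially zero. If the scout is idle at the start of a test window, then with probability $\delta$ it picks $k$ uniformly and runs the clock of $k$ on that window. If there is no tick, it is idle again. If there is a tick, it follows the track of $k$ for one stint. It then increments $C_k$ with probability $\text{score}/(3\Theta)$ and becomes idle.

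**Sampling policy.** The other two copies form the *player*. It follows the track of an operation drawn from
$$P(k)\propto(1+\delta)^{C_k}.$$
Whenever a counter is incremented, the player abandons any stint in progress and draws a new operation.

The published policy plays the configuration of the player's worker with probability $(1-\delta)q^{\rm worker}$, and that of the player's clock with probability $\delta q^{\rm clock}$. Otherwise it follows the default. Here $q=0$ for a copy without a trial.

### 5.3 Guarantees

If the default has regret $X$, the published policy has expected regret at most $7\delta X+\Lambda$. Choose
$$u_l=T^{\frac12(6/7)^l},\qquad\beta_l=\frac1{u_{l-1}},\qquad\delta_l=\frac{1}{14}\,u_{l-1}^{-1/7}.\tag{4}$$
Each layer then multiplies the excess exponent of $T$ by $6/7$. Low layers have large regret, but they claim few rounds. This gives the upper bound in Section 1, which is proved as Theorem 1 in Appendix B.

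The lower bound is proved as Theorem 2 in Appendix C. Training for a very small advantage occupies one copy during a long interval. Within that interval, training for a larger advantage occupies a second copy during a shorter interval. Repeating the argument $M+1$ times exhausts the memory.

## 6 Discussion

**Recommending an architecture.** Suppose the losses are i.i.d., and stop the search at a uniformly random round. The configuration played in that round has expected excess risk at most $1/T$ times the bound of Theorem 1. The comparison is with the best architecture under its optimal weights.

**Scope of the upper bound.** We count weight vectors. Each layer also keeps $K$ scalar counters. The guarantee is in expectation, and the proof uses convexity and obliviousness. The constants are large, and we make no empirical claim about deep networks.

**Scope of the lower bound.** The class in Section 3 excludes momentum buffers, negative linear combinations, and applying one copy's gradient directly to another copy. We do not know whether such operations can reduce the number of vectors to a constant. The exact decay of the optimal exponent, between orders $4^{-M}$ and $(6/7)^{M/4}$, also remains open.

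## 7 Conclusions

For oblivious convex Lipschitz losses, architecture search can compete with the best trained architecture at a nearly optimal rate while storing $\mathcal O(\log\log T)$ copies of the weights. With additive losses, independent agents achieve this with regret linear in the number of edges. In high dimension, and for subgradient training with averaging, no fixed number of copies below the number of candidates achieves the same rate, even when the copies are shared.

## Appendix A: Factorising the Regret

By (1), the regret (2) is the sum of the agents' regrets for their own functions $f_t^i$. Fix an agent and omit $i$. Since $\mathcal L_t\in[0,1]$, we have $|f_t(z)-f_t(z')|\le1$ for all $z,z'$.

**Lemma 1.** *Let $b_t$ be the mean of $f_t$ under a layer's default. Given the past of all agents, a comparison of $z$ with this default has mean $b_t-f_t(z)$.*

*Proof.* Condition also on the other agents' current configurations, which are independent of this agent's fresh coins. If they contribute loss $o$, then
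$$\mathbb E\xi=\tfrac12\big(2(b_t+o)-1\big)-\tfrac12\big(2(f_t(z)+o)-1\big)=b_t-f_t(z).\qquad\square$$

The law of a sign is determined by its mean, and the agent uses network losses only through these signs. Its state process therefore has the same law as in a one-agent problem where each sign is drawn directly, using fresh randomness. We analyse that problem.

## Appendix B: Theoretical Guarantees

In B.1–B.3 we consider one layer with a fixed sequence of losses and defaults, and measure time in rounds that reach it. If there are fewer than $T$ such rounds, append rounds with identically zero loss. This changes no regret.

Fix a comparator $z^\star=(k^\star,w^\star)$ and write
$$x_t^\star=b_t-f_t(z^\star)\in[-1,1],\qquad X(t)=\sum_{s\le t}x_s^\star,\qquad X=X(T).$$
Thus $X$ is the default's regret. The *advantage* of an interval is the sum of $x_t^\star$ over it.

Until Lemma 5, assume $\Lambda\le T$. Substitution in (3) gives
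$$\frac{16T}{\nu\delta\rho/L}=0.4\Lambda,\qquad\frac{5KL\Theta}{\delta^2}=\frac{45KL^2\rho}{\delta^4}\le0.6\Lambda.\tag{5}$$
The first relation gives $\rho\ge1$, and $\bar Z\ge40$ for both kinds of trial. The second then gives $\rho\le T$, $K\le T$ and $\delta\ge1/T$. In particular $\bar Z\le T/8$, so $1+\ln\bar Z\le L$.

### B.1 Trials

For a copy holding a trial with configuration $(k,w)$ in round $t$, put $x_t=b_t-f_t(k,w)$. Let $q_t$ be its value of $q$ at the start of the round. Rounds without a trial contribute zero to the sums below.

**Lemma 2.**

*(a) For each copy,*
$$\mathbb E\sum_tq_tx_t\ \ge\ \mathbb E[\text{total harvest of its trials}]-0.4\Lambda.$$

*(b) Consider a trial of $k^\star$ with price $p$ that starts after round $s$. Let $H_t$ be its harvest after round $t$. Let $D\ge0$ be the maximum of $X(t)-X(s)-H_t$ over its lifetime, including $t=s$. Given the past at its start, $\mathbb ED\le p$ and $\Pr(D>2p)\le\delta$.*

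*Proof.* Since $Z-1+16/Z\ge7$, the stake always lies in $[7,\bar Z]$.

(a) The conditional mean increment of $H+(Z-7)/\nu$ in round $t$ is
$$\nu q_t\cdot\frac{x_t+16/Z}{\nu}=q_tx_t+\frac{16}{\bar Z}.$$
This quantity starts each trial at zero and ends it at no less than the harvest. Sum over rounds and use $\bar Z\ge\nu\delta\rho/L$ and (5).

(b) Put $\lambda=L/p=\nu/\bar Z$, so that each kind of step has probability $\lambda Z$. We show that
$$\Phi_t=\frac1Z\exp\Big(\tfrac12\|w-w^\star\|^2+\lambda\big(X(t)-X(s)-H\big)\Big),$$
evaluated after round $t$, is a supermartingale. Its initial value is at most $e^{1/2}/7<1$. The change in $X(t)$ always contributes the factor $e^{\lambda x_t^\star}$. We bound the remaining factor for each kind of step.

In a comparison step, the new stake $Z'$ and the harvest increment $\Delta H$ satisfy $Z'e^{\lambda\Delta H}\ge\widetilde Z$. The factor is therefore at most $1/(1+v)$, where $v=\xi/Z+16/Z^2$. Since $-1/Z\le v\le23/(7Z)$, we have $v^2/(1+v)\le11/Z^2$. Hence
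$$\mathbb E\frac1{1+v}=\mathbb E\Big[1-v+\frac{v^2}{1+v}\Big]\le1-\frac{x_t}Z-\frac5{Z^2}.$$

In a gradient step, convexity and non-expansiveness of $\Pi$ bound the increase of $\frac12\|w-w^\star\|^2$ by
$$a=\frac{x_t-x_t^\star}{Z}+\frac1{2Z^2}.$$
Since $|x_t-x_t^\star|\le1$, we have $|a|\le15/(14Z)$. Thus
$$e^a\le1+a+a^2\le1+\frac{x_t-x_t^\star}Z+\frac2{Z^2}.$$

Combining the two cases,
$$\mathbb E[\Phi_t/\Phi_{t-1}\mid\text{past}]\le e^{\lambda x_t^\star}\Big(1-\lambda x_t^\star-\frac{3\lambda}Z\Big)\le1.$$
The maximal inequality for non-negative supermartingales gives
$$\Pr(\lambda D\ge\ln\bar Z+y)\le e^{-y}\qquad(y\ge0).$$
Integrating, $\mathbb ED\le(1+\ln\bar Z)/\lambda\le p$. Taking $y=L$ gives $\Pr(D>2p)\le e^{-L}\le1/T\le\delta$. $\square$

### B.2 Tracks

Given the marks, let $s(k,j)$ be the probability that a clock trial of $k$ on $I_j$ ticks. Let $v(k,j)$ be the expected score of a stint of $k$ that starts after $I_j$ and runs to completion. Put
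$$r(k,j)=s(k,j)\,v(k,j)\ge0,\qquad r(k)=\sum_jr(k,j).$$
Trials start afresh, and the four copies are selected symmetrically. These numbers are therefore the same for the scout and the player, and do not depend on earlier outcomes. A track of $k$ that runs throughout has expected total score $r(k)$.

**Lemma 3.** *Averaging over the marks, $\mathbb E\,r(k^\star)\ge(1-3\delta)X-2\Theta$.*

*Proof.* Consider a track of $k^\star$ that runs throughout.

*Step 1: a fixed interval of advantage at least $\Theta$ contains a tick with probability at least $1-3\delta$.*

Call a dyadic interval *heavy* if its advantage is at least $3\rho$. Singletons are not heavy. Partition the given interval into at most $2L$ dyadic pieces, and keep halving heavy pieces until none remains. If this takes $h$ splits, there are at most $2L+h$ final pieces, so $\Theta\le3\rho(2L+h)$. The interval therefore contains at least $h\ge L/\delta^2$ distinct heavy dyadic intervals.

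Reveal their marks in order of increasing length, stopping at the first marked one. There are three ways to fail.

- None is marked. This has probability at most $(1-\delta/L)^{L/\delta^2}\le e^{-1/\delta}\le\delta$.
- The first marked one has a marked proper ancestor. There are fewer than $L$ ancestors, and their marks have not been revealed. This has probability at most $\delta$.
- It is a test window, but its clock trial does not tick. This requires $D>2\rho$, which has probability at most $\delta$ by Lemma 2(b).

*Step 2: the stints cover most of the advantage.*

We may assume $X>2\Theta$, since scores are non-negative. For $0<y\le X$, let $\tau(y)$ be the first round with $X(t)\ge y$. Call $y\in(2\Theta,X]$ *covered* if a tick occurs at the end of a round strictly between $\tau(y-2\Theta)$ and $\tau(y)$. These rounds have advantage at least $2\Theta-2\ge\Theta$. By Step 1, the covered set has expected Lebesgue measure at least $(1-3\delta)(X-2\Theta)$.

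Put $\bar X(t)=\max_{0\le s\le t}X(s)$. If $y$ is covered, then $\tau(y)$ lies in a stint $(t_1,t_2]$ with
$$y-2\Theta\le\bar X(t_1)<y\le\bar X(t_2).$$
One stint thus accounts for measure at most $\min\{\bar X(t_2)-\bar X(t_1),2\Theta\}$. Let $H$ and $D$ belong to its worker trial. Harvests never decrease, so
$$\bar X(t_2)-\bar X(t_1)\le\max_{t_1\le t\le t_2}\big(X(t)-X(t_1)\big)\le H+D.$$
The stint therefore accounts for measure at most $\min\{H,2\Theta\}+D$. By Lemma 2(b), $D$ has conditional mean at most $\delta\rho$ at the start of the stint. Summing over stints, the expected total score is at least the expected covered measure. $\square$

### B.3 One layer

**Lemma 4.** *Let $S$ be the total score of the player's completed stints. Given the marks, with $r_{\max}=\max_kr(k)$,*
$$\mathbb ES\ge(1-3\delta)\,r_{\max}-\frac{3K\Theta\ln K}{\delta^2}.$$

*Proof.* The scout is busy at the start of $I_j$ only if a scouted operation ticked at some $I_i$ with $i<j$ and has not ticked since. This has probability at most
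$$\frac\delta K\sum_k\sum_{i<j}s(k,i)\prod_{i<i'<j}\big(1-s(k,i')\big)\le\delta,$$
because each inner sum telescopes to at most one.

Put $\gamma=\delta/(3K\Theta)$. If the scout is idle at the start of $I_j$, its attempt at $I_j$ ends in an increment of $C_k$ with conditional probability $\gamma r(k,j)$. The final counters therefore satisfy
$$(1-\delta)\gamma\,r(k)\le\mathbb EC_k\le\gamma\,r(k).\tag{6}$$

Let $P_j$ be the distribution $P$ at the start of $I_j$, and put $G=\sum_j\mathbb E\sum_kP_j(k)r(k,j)$. No counter changes while an attempt is in progress. Hence an increment of $C_k$ that results from the attempt at $I_j$ raises $\ln\sum_{k'}(1+\delta)^{C_{k'}}$ by at most $\delta P_j(k)$. This logarithm starts at $\ln K$, so for every $k$,
$$\ln(1+\delta)\,\mathbb EC_k\le\ln K+\delta\gamma G.$$
Using (6) and $\ln(1+\delta)\ge\delta(1-\delta)$, we obtain
$$G\ge(1-2\delta)\,r_{\max}-\frac{3K\Theta\ln K}{\delta^2}.$$

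The scout is unaffected by the player's draws. Given the scout's trajectory, the player's operation on $I_j$ therefore has law $P_j$. Complete each abandoned stint hypothetically, using fresh randomness. The expected total score of all stints that the player starts is then $G$.

Each increment abandons at most one stint. By (6), the expected score lost in this way is at most $3\Theta\gamma\sum_kr(k)\le\delta r_{\max}$. $\square$

**Lemma 5.** *For every layer, inert or not, and every fixed comparator:*

*(a) the published policy has expected regret at most $7\delta X+\Lambda$ over the rounds that reach the layer;*

*(b) the configurations actually played have expected regret at most $\beta(X+\Lambda)$ over the rounds that it claims.*

*Proof.* For an inert layer the two regrets are $X$ and $\beta X$. Both claims follow from $X\le T<\Lambda$. Now suppose $\Lambda\le T$.

(a) The published policy's expected gain over the default is
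$$\Gamma=(1-\delta)\,\mathbb E\sum_tq_t^{\rm worker}x_t^{\rm worker}+\delta\,\mathbb E\sum_tq_t^{\rm clock}x_t^{\rm clock}.$$
Each of the player's stints was started by a distinct clock trial with harvest at least $\rho$. Lemma 2(a) therefore gives
$$\Gamma\ge(1-\delta)\,\mathbb ES-0.4\Lambda.$$
If $X\ge0$, then Lemmas 3 and 4, with $\ln K\le L$ and (5), give
$$\Gamma\ge(1-\delta)(1-3\delta)^2X-\frac{5KL\Theta}{\delta^2}-0.4\Lambda\ge(1-7\delta)X-\Lambda.$$
If $X<0$, the bound $\Gamma\ge(1-7\delta)X-\Lambda$ follows from $S\ge0$. The policy's regret is $X-\Gamma$.

(b) In any round, a given trial's configuration is actually played with probability $\frac\beta4\cdot q_t\cdot\frac34$. All other claimed plays are draws from the default. By Lemma 2(a), the regret on claimed rounds is
$$\beta X-\frac{3\beta}{16}\sum_{\text{four copies}}\mathbb E\sum_tq_tx_t\le\beta X+0.3\beta\Lambda.\qquad\square$$

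### B.4 The stack

**Theorem 1.** *Consider the oblivious, additive, convex 1-Lipschitz losses of Section 4.1, in any dimension. For every $m\ge1$, Algorithm 1 with parameters (4) is a $4m$-copy learner. If all agents run it independently, then*
$$\mathcal R_T\le c\,N\sqrt{KT}\,(\log T)^{3/2}\Big(m+T^{\frac12(6/7)^m}\Big)$$
*for a universal constant $c$. In particular, $\mathcal O(\log\log T)$ copies per agent give $\mathcal R_T=\mathcal O(N\sqrt{KT}\log^{3/2}T\,\log\log T)$.*

*Proof.* Every played weight vector is zero or a stored copy. Copies change only by resets and by projected subgradient steps at the played point. This proves the first statement.

Fix an agent and a comparator. Let $Q_l$ be the expected regret of $\pi^l$ over the rounds not claimed by layers $1,\dots,l$. Then $Q_0\le T$.

Condition on all the randomness of layers $1,\dots,l-1$. These layers are unaffected by layer $l$. The conditioning therefore fixes the rounds that reach layer $l$ and its defaults, and leaves its own randomness fresh. Lemma 5 applies. Its bounds are affine in $X$, whose mean is $Q_{l-1}$.

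The claim coin of a round is independent of the policy published for that round. Writing $\Lambda_l$ for the value of $\Lambda$ in layer $l$, we obtain
$$Q_l\le(1-\beta_l)(7\delta_lQ_{l-1}+\Lambda_l).$$
The agent's total regret is at most
$$Q_m+\sum_{l=1}^m\beta_l(Q_{l-1}+\Lambda_l).\tag{7}$$

Put $A=320\cdot14^{5/2}L^{3/2}\sqrt{KT}$. Since $\frac5{14}+\frac12=\frac67$, equations (3) and (4) give
$$\Lambda_l=\tfrac12Au_l,\qquad7\delta_lu_{l-1}=\tfrac12u_l.$$
Also $Q_0\le T\le Au_0$. By induction, $Q_l\le Au_l$ for all $l$. Each summand in (7) is then at most $3A/2$, so the agent's regret is at most $A(u_m+3m/2)$.

Sum over agents using Appendix A. Rounding $T$ up to a power of two affects only $c$. Finally, $u_m\le\sqrt2$ once $(7/6)^m\ge\log_2T$. $\square$

Applying the theorem to one agent with $K^N$ operations gives the bound $\widetilde{\mathcal O}(\sqrt{K^NT})$ for non-additive losses.

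## Appendix C: Weight Sharing and the Number of Copies

**Theorem 2.** *Let $1\le M<K$ and $d\ge T+(M+1)^2$. For every $M$-copy learner as defined in Section 3, there is an oblivious loss sequence satisfying Section 4.1 for which*
$$\mathcal R_T\ge\frac{T^{1/2+\epsilon}}{320(M+1)^4},\qquad\epsilon=\frac3{2(4^{M+1}-1)}.$$

*Proof.* It suffices to treat $N=1$, since other edges can be given zero loss. Put $J=M+1$.

For weight-independent losses, Theorem 5.1 of [6] gives worst-case expected regret at least $\frac1{20}\min\{\sqrt{KT},T\}$ for $K\ge2$. This proves the claim if $T^\epsilon<8J$. Assume from now on that $T^\epsilon\ge8J$.

**Scales.** Put $\kappa=1/(4J)$ and define
$$\alpha_j=\frac{4^j-1}{4^J-1},\quad n_j=\lceil T^{1-\alpha_j}\rceil\quad(0\le j\le J),\qquad\Delta_j=\frac\kappa4\,T^{-(1-\alpha_{j+1})/2}\quad(0\le j\le M).$$
Then $n_0=T$, $n_J=1$ and $\alpha_{j+1}=4\alpha_j+2\epsilon$. Moreover,
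$$\Delta_j\le\frac\kappa4,\qquad\Delta_j\sqrt{2n_{j+1}}\le\frac\kappa2,\qquad2\Delta_i\le\kappa\Delta_j\quad(i<j).\tag{8}$$
The last inequality uses $\Delta_j/\Delta_{j-1}\ge T^\epsilon\ge2/\kappa$. A *$j$-window* is a block $\{(a-1)n_j+1,\dots,an_j\}$ contained in $\{1,\dots,T\}$, with $a$ an integer.

**The null instance.** Use a *key coordinate* $w[k,j]$ for each $1\le k\le J$ and $0\le j\le M$. Use a *noise coordinate* $w[t]$ for each round. For $k\le J$, let $h_k(w)$ be the maximum of the following affine pieces:

- the *floor* $0$;
- the *training pieces* $\Delta_j(2\kappa-w[k,j])$, for all $j$;
- the *gates* $w[k',j']+3\kappa$, for all $k'\ne k$ and all $j'$.

Set $f_t(k,w)=(2+h_k(w)+w[t])/5$. This function is convex and 1-Lipschitz, with values in $[0,1]$. Its subgradient uses the first maximal piece in a fixed order. Operations $k>J$ have constant loss 1.

Every point of $\mathcal C_t$ has $w[r]=0$ for $r\ge t$. The noise term therefore never affects the learner's loss.

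Call $k$ *warm* in round $t$ if some stored copy has $w[k,j]>\kappa/2$ for some $j$ at the start of that round. The next two claims concern runs on the null instance.

**Claim 1: at most $M$ operations are warm in any round.**

We show that every point of $\mathcal C_t$ satisfies
$$w[k,j]+w[k',j']\le\kappa\qquad\text{whenever }k\ne k'.\tag{9}$$
Each copy can then make at most one operation warm.

These constraints are convex and hold at the origin, so it suffices to check $w_t^+$. If $g_t=0$ there is nothing to check. Otherwise write $w_t^+=cw_t-5c'g_t$, with $0<c\le1$ and $c'\ge0$. Its coordinate $[t]$ equals $-c'$, so $c'\le1$.

If the selected piece is the floor or a gate, no key coordinate of $w_t^+$ exceeds that of $cw_t$, and (9) persists.

Suppose it is the training piece $(k,j)$. Its value is at least the floor, so $w_t[k,j]\le2\kappa$. Its value is also at most $2\Delta_j\le\kappa$ and at least every gate, so $w_t[k',j']\le-2\kappa$ for all $k'\ne k$. Every sum in (9) that involves $[k,j]$ is therefore at most $0$ at $w_t$, and at most $\Delta_j\le\kappa$ at $w_t^+$. The other sums are multiplied by $c$. This proves (9).

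**Claim 2: if some $w\in\mathcal C_t$ has $w[k,j]>\kappa$, then $k$ is warm in every round $s$ with $\max\{1,t-2n_{j+1}\}\le s\le t$.**

By induction on $t$, we can write
$$w=v-\sum_{r=s}^{t-1}5c_rg_r,\qquad v\in\mathcal C_s,\quad c_r\ge0,$$
where $c_r=0$ if $g_r=0$. Since $w[r]=-c_r$, we have $\sum_rc_r^2\le1$. Coordinate $[k,j]$ of $-5g_r$ is at most $\Delta_j$. By the Cauchy–Schwarz inequality and (8),
$$w[k,j]\le v[k,j]+\Delta_j\sqrt{t-s}\le v[k,j]+\kappa/2.$$
Thus $v[k,j]>\kappa/2$. Since $v\in\mathcal C_s$, the same holds for some copy stored in round $s$.

**Planted instances.** Fix $k\le J$, $j\le M$ and a $j$-window $I$. During $I$ only, modify $h_k$ by deleting its training pieces of index below $j$ and lowering its floor to $-\kappa\Delta_j$. The losses still satisfy Section 4.1.

Let $w^\star[k,i]=3\kappa$ and $w^\star[k',i]=-4\kappa$ for all $i$ and all $k'\ne k$, with all other coordinates zero. Then $\|w^\star\|\le4\kappa J=1$. The configuration $(k,w^\star)$ attains the floor in every round. The learner's regret against it is therefore non-negative in every round.

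Let $F(k,j,I)$ be the event, in the null run, that $w[k,j]\le\kappa$ for all $t\in I$ and all $w\in\mathcal C_t$. At such points the training piece $j$ has value at least $\kappa\Delta_j$. By (8), it strictly exceeds the floor and every deleted piece. The null and planted instances thus return the same loss and subgradient at these points.

Couple the two runs by using the same internal randomness. On $F(k,j,I)$ they coincide, and the planted regret is at least $n_j\kappa\Delta_j/5$. If $R$ is the largest expected regret over the finitely many planted instances, then
$$\Pr\big(F(k,j,I)\big)\le\frac{5R}{n_j\kappa\Delta_j}.$$
The probability that at least one of these events occurs is at most
$$\sum_{j=0}^MJ\cdot\frac T{n_j}\cdot\frac{5R}{n_j\kappa\Delta_j}\le320J^3R\sum_{j=0}^MT^{-\frac12+2\alpha_j-\frac12\alpha_{j+1}}=320J^4R\,T^{-\frac12-\epsilon}.$$
If the theorem fails, this is less than one. Fix a null run in which none of the events occurs.

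**Nesting.** We show by induction that, for each $0\le j\le J$, some $j$ distinct operations are warm throughout some $j$-window. For $j=0$, take the whole horizon.

Suppose the statement holds for some $j\le M$, with window $I$ whose first round is $s$. By Claim 1, some $k\le J$ is not warm in round $s$. It therefore differs from the $j$ operations already found. Since $F(k,j,I)$ does not occur, some $w\in\mathcal C_t$ with $t\in I$ has $w[k,j]>\kappa$.

By Claim 2, $s<t-2n_{j+1}$, and $k$ is warm throughout $[t-2n_{j+1},t]\subset I$. This interval contains a $(j+1)$-window, throughout which $j+1$ operations are warm.

At $j=J$ we obtain $M+1$ operations that are warm in the same round. This contradicts Claim 1. $\square$

**Consequences.** For fixed $N$ and $K>M\ge4$, with unrestricted dimension, Theorems 1 and 2 place the optimal exponent of $T$ for $M$-copy learners between
$$\tfrac12+\tfrac38\,4^{-M}\qquad\text{and}\qquad\tfrac12+\tfrac12(6/7)^{\lfloor M/4\rfloor}.$$

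Now let $N$ be fixed, $\ln\ln T\le K\le\operatorname{polylog}T$ and $d\ge T+K^2$. Suppose that $M$ copies give worst-case regret $N\sqrt{KT}\operatorname{polylog}T$. If $M\ge K$, then $M\ge\ln\ln T$. If $M<K$, Theorem 2 gives $T^{(3/8)4^{-M}}\le\operatorname{polylog}T$, so $4^M=\Omega(\log T/\log\log T)$. In both cases $M=\Omega(\log\log T)$, which matches Theorem 1.
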